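# DLR± with Links from Identifiers to Components Is Decidable Exactly over Linear Multitrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{DLR}^\pm$ turns tuples into objects, but it has no expression for the relation between such an object and a component of its tuple. We add these relations, called *links*, and determine when satisfiability over unrestricted models remains decidable. Fix a multitree projection signature containing a two-attribute set, so that links can be written. Satisfiability is ExpTime-complete if the multi-attribute projections of each relation form a chain, and undecidable otherwise. Undecidability persists for finite relations and well-founded identifiers. If the signature is part of the input, the chain case is 2ExpTime-complete. Links for local objectification make even binary signatures undecidable, provided that local and global identifiers may coincide.

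## 1 Introduction

We study how far objectification can be strengthened in $\mathcal{DLR}^\pm$, the description logic of Artale, Franconi, Peñaloza and Sportelli [2]. That logic extends $\mathcal{DLR}$ [4] with projections and with concepts whose instances identify tuples. Its main theorem is that reasoning stays in ExpTime when the projections form a multitree and counting is suitably restricted.

For example, consider the relations $\mathtt{Submits(author,paper)}$ and $\mathtt{Reviews(item,referee)}$. The axiom
$$\exists[\mathtt{item}]\mathtt{Reviews}\sqsubseteq\circledcirc\,\mathtt{Submits}$$
says that reviewed items are submissions. To say that nobody reviews their own submission, one wants the binary relation between a submission and its author. We write it with a new constructor $\lambda$:
$$\mathtt{Reviews}\sqsubseteq\mathtt{Reviews}\setminus\lambda^{\mathtt{item,referee}}_{\mathtt{author}}\mathtt{Submits}.$$

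Such *links* are the link fact types that accompany objectification in ORM [9]. They also correspond to the subject and object properties of a reified RDF statement. They look like a harmless addition, because the mapping of [2] into $\mathcal{ALCQI}$ already represents them by chains of roles.

Call the extended logic $\mathcal{DLR}^\lambda$, and call a multitree *linear* if the multi-attribute projections of each relation form a chain. For multitrees containing a two-attribute set, we prove the following.

- Over **every** non-linear multitree, satisfiability is undecidable, even with finite relations and well-founded identifiers (Theorem 4).
- Over **every** fixed linear multitree, satisfiability over unrestricted models is ExpTime-complete (Corollary 13).
- If the linear multitree is part of the input, the problem is 2ExpTime-complete (Theorems 6 and 12). Hence it has no polynomial reduction to $\mathcal{ALCQI}$.
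- With links for local objectification, binary relations suffice for undecidability if local and global identifiers may coincide. If identifiers of different kinds are kept disjoint, local links reduce to global ones (Proposition 5).

The decidable side is delicate. A pair, its identifier and the two links form a triangle whose sides can all be compared and counted. Links can themselves be objectified, and identifiers may refer to each other cyclically.

Triangles combined with functionality usually cause undecidability, as in the three-variable guarded fragment [8]. The closest decidability result we know of is that of Amarilli and Benedikt [1], who combine counting on binary relations with rules on relations of higher arity. They keep the reification roles hidden and exclude triangles from rule heads. They also show that inclusion dependencies exporting two variables make the combination undecidable. Our proof admits triangles, and exploits the fact that an object identifies at most one tuple.

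## 2 The Description Logic $\mathcal{DLR}^\lambda$

Fix a finite set $\mathcal U$ of attributes. A *tuple* over $\Delta$ with signature $\tau\subseteq\mathcal U$ is a map $t:\tau\to\Delta$. We write $t[U]$ for its values and $t[\rho]$ for its restrictions. Each relation name $RN$ has a signature $\tau(RN)$ with at least two attributes. As in [2], attribute renamings are assumed to have been applied. Concepts and relations are given by
$$\begin{aligned}
C&\to CN\mid\neg C\mid C\sqcap C\mid\exists^{\ge q}[U]R\mid\circledcirc R\mid\odot RN\\
R&\to RN\mid R\setminus R\mid R\sqcap R\mid R\sqcup R\mid\sigma_{U:C}R\mid\pi^{\lessgtr q}[\rho]R\mid\lambda^{V,W}_UR .
\end{aligned}$$
Here $q\ge1$ is written in binary, $U\in\tau(R)$, $\rho\subsetneq\tau(R)$, $|\rho|\ge2$ and $V\ne W$. Boolean operators combine relations of equal signature. A projection has signature $\rho$, and a link has signature $\{V,W\}$. Only the link constructor is new.

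An *interpretation* has a domain $\Delta$ and interprets individual, concept and relation names. It also has injections $\imath$ and $\ell_{RN}$ from the set of all tuples over $\Delta$ into $\Delta$. Boolean operators have their usual meaning, and
$$\begin{aligned}
(\exists^{\ge q}[U]R)^{\mathcal I}&=\{x: |\{t\in R^{\mathcal I}:t[U]=x\}|\ge q\},\\
(\circledcirc R)^{\mathcal I}&=\imath(R^{\mathcal I}),\qquad(\odot RN)^{\mathcal I}=\ell_{RN}(RN^{\mathcal I}),\\
(\sigma_{U:C}R)^{\mathcal I}&=\{t\in R^{\mathcal I}:t[U]\in C^{\mathcal I}\},\\
(\pi^{\lessgtr q}[\rho]R)^{\mathcal I}&=\{r:1\le|\{t\in R^{\mathcal I}:t[\rho]=r\}|\lessgtr q\},\\
(\lambda^{V,W}_UR)^{\mathcal I}&=\{\langle V:\imath(t),\,W:t[U]\rangle:t\in R^{\mathcal I}\}.
\end{aligned}$$
The symbol $\lessgtr$ stands for $\le$ or $\ge$, and the superscript $\ge1$ is omitted. If $x=\imath(t)$, we say that $x$ *identifies* $t$ and write $x.U$ for $t[U]$. The map $\imath$ is *well-founded* if there is no infinite sequence $x,\ x.U_1,\ x.U_1.U_2,\dots$

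A knowledge base (KB) consists of a TBox and an ABox. The TBox contains inclusions between concepts and between relations of equal signature. The ABox contains concept, relation, equality and inequality assertions.

A *projection signature* $\mathscr T$ is a family of nonempty attribute sets containing all singletons. Its *arity* is the largest size of a member. It is a *multitree* if any two members contained in a common member are disjoint or comparable. This is equivalent to the definition by Hasse diagrams in [2].

**Definition 1.** Let $\mathscr T$ be a multitree. A *$\mathcal{DLR}^\lambda$ KB over $\mathscr T$* is a KB such that

1. every relation expression has its signature in $\mathscr T$; and
2. if $\pi^{\lessgtr q}[\rho]R$ or $\exists^{\ge q}[U]R$ occurs with $q>1$, then no member of $\mathscr T$ lies strictly between $\rho$ (respectively $\{U\}$) and $\tau(R)$.

The multitree is *linear* if, for each $\tau\in\mathscr T$, the non-singleton members contained in $\tau$ form a chain.

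Without links, these are the two conditions defining $\mathcal{DLR}^\pm$. A link needs a two-attribute signature, so **we assume throughout that $\mathscr T$ contains a pair $\{1,2\}$**. We abbreviate $\lambda^{1,2}_U$ to $\lambda_U$ and $\lambda^{2,1}_U$ to $\lambda^-_U$.

**Example 2.** The signatures of $\mathcal{DLR}$ KBs, all multitrees of arity at most three, and the signature of Example 1 in [2] are linear. The smallest non-linear multitree has a four-attribute set split into two pairs.

## 3 Expressiveness of $\mathcal{DLR}^\lambda$

With links, two disjoint projections of one relation suffice to describe a grid.

**Lemma 3.** *Let $\mathscr T$ be a non-linear multitree. There are a TBox over $\mathscr T$, a concept name $G$, and concepts $\langle f\rangle C$ for $f\in\{h,v,d\}$ and every concept $C$, with the following properties.*

*(a) Every model has maps $h,v,d:G^{\mathcal I}\to\Delta$ such that, for $x\in G^{\mathcal I}$, we have $x\in(\langle f\rangle C)^{\mathcal I}$ iff $f(x)\in C^{\mathcal I}$, and*
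$$h(x)\in G^{\mathcal I}\Rightarrow v(h(x))=d(x),\qquad v(x)\in G^{\mathcal I}\Rightarrow h(v(x))=d(x).$$

*(b) For all $a,b\ge1$ there is a model with finite relations and well-founded $\imath$ in which $\mathbb N^2\subseteq\Delta$, $G^{\mathcal I}=[0,a)\times[0,b)$, and $h,v,d$ add $(1,0),(0,1),(1,1)$ respectively.*

*Proof.* Some $\tau\in\mathscr T$ contains two disjoint non-singleton members $\rho_1,\rho_2$. Choose both minimal among the non-singleton members.

*Case 1: $\rho_1=\{A_1,A_2\}$ and $\rho_2=\{B_1,B_2\}$.* Take $R$ with signature $\tau$ and the axioms
$$\begin{aligned}
G&\equiv\circledcirc R, & \pi[\rho_1]\sigma_{A_1:G}R&\sqsubseteq\lambda^{A_1,A_2}_{B_1}R,\\
\lambda_{A_2}R&\sqsubseteq\lambda_{B_2}R, & \pi[\rho_2]\sigma_{B_1:G}R&\sqsubseteq\lambda^{B_1,B_2}_{A_1}R.
\end{aligned}$$
Put $h(x)=x.A_1$, $v(x)=x.B_1$ and $d(x)=x.A_2=x.B_2$. Put $\langle h\rangle C=\circledcirc\sigma_{A_1:C}R$, and similarly for $v$ and $d$. The axioms on the right are the two implications in (a).

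For (b), let each point $x$ of the rectangle identify the tuple with these four values and with $d(x)$ at all other attributes. Let $R$ consist of these tuples.

*Case 2: one of the sets, say $\rho_1$, has three distinct attributes $A_1,A_2,A_3$.* Choose distinct $B_1,B_2\in\rho_2$. Let $T$ and $E$ have signatures $\rho_1$ and $\rho_2$. We write $T[i,j]\subseteq E$ for the following axioms, where $S$ is fresh and has signature $\tau$:
$$T\sqsubseteq\pi[\rho_1]S,\quad\pi[\rho_2]S\sqsubseteq E,\quad\lambda_{A_i}S\sqsubseteq\lambda_{B_1}S,\quad\lambda_{A_j}S\sqsubseteq\lambda_{B_2}S.$$
They imply that each $(A_i,A_j)$-value of $T$ is a $(B_1,B_2)$-value of $E$. Conversely, if this holds, they can be satisfied with one $S$-tuple for each $T$-tuple, since $\rho_1\cap\rho_2=\emptyset$.

Take $T,T'$ with signature $\rho_1$ and $E_h,E_v,E_d$ with signature $\rho_2$. The axioms are
$$\begin{gathered}
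G\sqsubseteq\exists[A_1]T\sqcap\exists[A_1]T',\qquad\exists^{\ge2}[B_1]E_f\sqsubseteq\bot\quad(f=h,v,d),\\
T[1,2]\subseteq E_h,\quad T[2,3]\subseteq E_v,\quad T[1,3]\subseteq E_d,\\
T'[1,2]\subseteq E_v,\quad T'[2,3]\subseteq E_h,\quad T'[1,3]\subseteq E_d.
\end{gathered}$$
They respect Definition 1(2) because $\rho_2$ is minimal. Each $E_f$ defines a partial map $f$ from $B_1$-values to $B_2$-values. Property (a) follows with $\langle f\rangle C=\exists[B_1]\sigma_{B_2:C}E_f$.

For (b), let $E_f$ describe the translation $f$ on $[0,a]\times[0,b]$. Let $T$ and $T'$ list the triples $(x,h(x),d(x))$ and $(x,v(x),d(x))$ for $x\in G^{\mathcal I}$. Fill unused attributes with $(0,0)$.

In both cases, complete $\imath$ by adding fresh identifiers for all remaining tuples in $\omega$ rounds, and put $\ell_{RN}=\imath$. The resulting $\imath$ is well-founded. ∎

**Theorem 4.** *For every non-linear multitree $\mathscr T$ containing a pair, satisfiability of $\mathcal{DLR}^\lambda$ KBs over $\mathscr T$ is undecidable. It remains so if relations must be finite, if $\imath$ must be well-founded, or both.*

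*Proof.* Let $M$ be a deterministic Turing machine started in cell 1 of a blank tape. Cell 0 holds a marker $\#$ and is never visited. The *content* of a cell is its symbol, together with the state if the head is there. Let $\gamma(c_1,c_2,c_3)$ be the next content of the middle one of three adjacent cells, where halting configurations repeat.

We use contents as concept names, with $\square$ for the blank and $c_0$ for the initial content of cell 1. Add to the TBox of Lemma 3 the assertion $\mathit{Start}(o)$ and the axioms
$$\begin{gathered}
\mathit{Start}\sqsubseteq G\sqcap\#\sqcap\langle h\rangle(G\sqcap c_0\sqcap\langle h\rangle Z),\qquad Z\sqsubseteq\square,\qquad G\sqcap Z\sqsubseteq\langle h\rangle Z,\\
G\sqcap\langle d\rangle G\equiv G\sqcap\langle h\rangle G\sqcap\langle v\rangle G,\\
G\sqcap\#\sqsubseteq\langle v\rangle\#,\qquad G\sqcap\langle h\rangle\neg G\sqsubseteq\langle d\rangle\square,\\
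G\sqcap c_1\sqcap\langle h\rangle(G\sqcap c_2\sqcap\langle h\rangle c_3)\sqsubseteq\langle d\rangle\gamma(c_1,c_2,c_3).
\end{gathered}$$
Also add $G\sqcap c\sqsubseteq\langle d\rangle G$ for each content $c$ with a non-halting state, and $c\sqsubseteq\bot$ for each content with the rejecting state.

If $M$ accepts after $k$ steps, use Lemma 3(b) with $a=k+3$ and $b=k+1$. Labelling $(i,j)$ by the content of cell $i$ at time $j$ gives a model with finite relations and well-founded $\imath$.

Now consider any model. Let $a,b\le\infty$ be the first exponents for which $h^a(o)$ and $v^b(o)$ leave $G$. Put $p(i,0)=h^i(o)$, $p(0,j)=v^j(o)$ and $p(i+1,j+1)=d(p(i,j))$. By induction, using (a) and the axiom on the second line, $p(i,j)$ is defined for all finite $i\le a$ and $j\le b$. It lies in $G$ exactly when $i<a$ and $j<b$, and on these points $h,v,d$ act as translations of the indices.

Until $M$ halts, the following invariant holds at time $j$. We have $j<b$, row $j$ carries the contents of the $j$-th configuration, and all cells from $a$ on are blank and unvisited. Indeed, a non-halting head in column $i$ forces $i+1<a$ and $j+1<b$, and the last three displayed axioms then produce the next row. So there is no model if $M$ rejects.

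The accepting and the rejecting machines are recursively inseparable, which proves all the claims. ∎

A *local link* $\lambda^\ell_U RN$ is defined like $\lambda_U RN$, with $\ell_{RN}$ in place of $\imath$. The formal semantics of [2] lets the ranges of the objectification functions overlap, although its introductory example treats local identifiers of different relations as distinct. With links, this choice matters.

**Proposition 5.** *With local and global links, satisfiability is undecidable over $\{\{1,2\},\{1\},\{2\}\}$. If instead the objectification functions must have pairwise disjoint ranges, satisfiability reduces in polynomial time to the case without local links. The reduction preserves linearity and raises the arity by at most one.*

*Proof.* For binary $R$ and $S$, take
$$G\equiv\circledcirc R\equiv\odot S,\quad\sigma_{1:G}R\sqsubseteq\lambda^\ell_1S,\quad\sigma_{1:G}S\sqsubseteq\lambda_1R,\quad\lambda_2R\sqsubseteq\lambda^\ell_2S.$$
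Each $x$ in $G$ has the form $\imath\langle h(x),d(x)\rangle=\ell_S\langle v(x),d(x)\rangle$. Put $\langle f\rangle C=\exists[1]\sigma_{2:C}L_f$, where $L_h=\lambda_1R$, $L_v=\lambda^\ell_1S$ and $L_d=\lambda_2R$. Both parts of Lemma 3 hold as in Case 1, so the proof of Theorem 4 applies.

For the second claim, take for each relation name $S$ some $U\in\tau(S)$, a fresh attribute $U_S$, and a fresh name $S'$ with signature $\tau(S)\cup\{U_S\}$. Add $S\equiv\pi[\tau(S)]S'$ and $\lambda_{U_S}S'\sqsubseteq\lambda_US'$. Then each $t\in S$ has exactly one extension $t'\in S'$. Replace $\odot S$ and the local links of $S$ by $\circledcirc S'$ and the links of $S'$.

Given a countable model of the old KB, put $\imath(t')=\ell_S(t)$. Map the other new tuples injectively to local identifiers of one-attribute tuples. Conversely, given a model of the new KB, let $\ell_S(t)$ be the global identifier of an extension of $t$ by the attribute $U_S$, choosing $t'$ when $t\in S$. ∎

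## 4 The Linear Fragment of $\mathcal{DLR}^\lambda$

A chain of projections arranges tuples into trees. Links that point in both directions can force two such trees to be matched leaf by leaf. This allows exponentially much information to pass between them.

**Theorem 6.** *Satisfiability of $\mathcal{DLR}^\lambda$ KBs over linear multitrees, with the multitree part of the input, is 2ExpTime-hard. This holds even if $q=1$ in all constructs.*

*Proof.* By [5], it suffices to simulate an alternating machine on a cyclic tape of $2^N$ cells, with $N$ polynomial in the input length. We may assume that all computation paths halt. We may also assume that each non-halting configuration has two successors, computed cell by cell by functions $\gamma_1,\gamma_2$ of three adjacent contents.

Let $J=\{1,2\}\times\{-1,0,1\}$. For $0\le k\le N$, let $\tau_k$ consist of the attributes $P^j_i,Q^j_i$ for $0\le i\le k$ and $F^{j,0}_i,F^{j,1}_i$ for $0\le i\le\min(k,N-1)$, where $j\in J$. These sets, a separate pair $\{1,2\}$, and the singletons form a linear multitree.

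*Trees.* Take names $R_k$ with signature $\tau_k$ and axioms $\pi[\tau_k]R_{k+1}\sqsubseteq R_k$. A *node of level $k$* is an element of $\circledcirc R_k$. The *parent* of a node of level $k+1$ is the identifier of its projection on $\tau_k$. Nodes of level 0 are roots, and nodes of level $N$ are leaves.

For a concept $C$, let $R_k|C$ be a fresh name with signature $\tau_k$ and axiom $\circledcirc(R_k|C)\equiv\circledcirc R_k\sqcap C$. We make $C$ *inherited at level $k$* by the axioms
$$\pi[\tau_k](R_{k+1}|C')\sqsubseteq R_k|C'\qquad(C'=C,\neg C).$$
Let the concept names $\mathit{Init},\mathit{Go}_1,\mathit{Go}_2$ be inherited at all levels. For $1\le i\le N$, let $B_i$ be inherited at the levels $k\ge i$. For $k<N$ add
$$R_k\sqsubseteq\pi^{\le1}[\tau_k](R_{k+1}|C')\qquad(C'=B_{k+1},\neg B_{k+1}).$$
Every root now has a complete binary tree below it. The tree has one leaf for each *address* in $\mathbb Z/2^N$, read from $B_1,\dots,B_N$ with $B_1$ least significant.

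*Matching the trees.* For each $j=(e,\delta)\in J$ add
$$\begin{aligned}
\lambda_{P^j_k}R_k&\equiv\lambda^-_{Q^j_k}R_k&&(k\le N),&&(1)\\
\lambda_{F^{j,b}_k}R_k&\sqsubseteq\lambda^-_{Q^j_k}R_{k+1}&&(k<N,\ b=0,1),&&(2)\\
\lambda_{P^j_{k+1}}R_{k+1}&\sqsubseteq\lambda_{F^{j,0}_k}R_{k+1}\sqcup\lambda_{F^{j,1}_k}R_{k+1}&&(k<N),&&(3)\\
\lambda_{P_0^{(e,\delta)}}R_0&\equiv\lambda_{P_0^{(e,0)}}R_0.&&&&(4)
\end{aligned}$$
By (1), $x\mapsto x.P^j_k$ permutes the nodes of level $k$, with inverse $y\mapsto y.Q^j_k$.

These permutations preserve the parent relation. To see this, let $x'$ be a child of a node $x$ of level $k$, and put $y'=x'.P^j_{k+1}$. By (3), $y'=x'.F^{j,b}_k=x.F^{j,b}_k$ for some $b$. By (2), $y'.Q^j_k=x$. The parent $y$ of $y'$ has the same $Q^j_k$-value, so $y=x.P^j_k$ by (1).

Together with (4), this shows that $P^{(e,\delta)}_N$ maps the leaves below a root $r$ to the leaves below the single root $r_e=r.P^{(e,0)}_0$.

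Write $\langle U\rangle C$ for $\circledcirc\sigma_{U:C}R_N$. With these concepts, require that $P^{(e,\delta)}_N$ adds $\delta$ to the address. For $\delta=0$ all bits are kept. For $\delta=1$ (respectively $-1$), a bit flips exactly when all lower bits are 1 (respectively 0). Then $Q^{(e,\delta)}_N$ takes leaf $i$ below $r_e$ to leaf $i-\delta$ below $r$.

*The machine.* For $e=1,2$ and all contents $c_1,c_2,c_3$, add
$$\langle Q^{(e,1)}_N\rangle c_1\sqcap\langle Q^{(e,0)}_N\rangle(c_2\sqcap\mathit{Go}_e)\sqcap\langle Q^{(e,-1)}_N\rangle c_3\sqsubseteq\gamma_e(c_1,c_2,c_3).$$
A content with a universal, existential or rejecting state implies $\mathit{Go}_1\sqcap\mathit{Go}_2$, $\mathit{Go}_1\sqcup\mathit{Go}_2$ or $\bot$, respectively. Polynomially many axioms on addresses make the leaves in $\mathit{Init}$ carry the initial configuration. The ABox provides a root in $\mathit{Init}$.

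In a model, suppose that the tree of $r$ carries a non-halting configuration and satisfies $\mathit{Go}_e$. Then the tree of $r_e$ carries its $e$-th successor. By induction on the length of computations, every reachable configuration carried by a tree is accepting. So the machine accepts.

Conversely, let $\Sigma\subseteq\{1,2\}^*$ be an accepting computation tree. Take the nodes $(g,k,u)$, where $g$ lies in the free group on the generators $1,2$, and $u\in\mathbb Z/2^k$. The parent of $(g,k+1,u)$ is $(g,k,u\bmod2^k)$. Let $(g,k,u)$ identify the $R_k$-tuple given by
$$P^{(e,\delta)}_i\mapsto(ge,\ i,\ (u+\delta)\bmod2^i),\qquad Q^{(e,\delta)}_i\mapsto(ge^{-1},\ i,\ (u-\delta)\bmod2^i),$$
with $F^{j,0}_i,F^{j,1}_i$ listing the two children of the $P^j_i$-value. These tuples are distinct, project to the tuples of their parents, and satisfy (1)–(4).

Interpret the $B_i$ by the bits of $u$. Write the configurations of $\Sigma$ on the trees $g\in\Sigma$, and leave the other trees blank. Let $\mathit{Init}$ hold on the tree of the empty word, and let $\mathit{Go}_e$ hold on tree $g$ iff $g,ge\in\Sigma$. Giving fresh identifiers to all other tuples yields a model. ∎

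## 5 Mapping the Linear Fragment to Tree Automata

Let $\mathcal{KB}$ be a KB over a linear multitree $\mathscr T$ of arity $n$. We count $\mathscr T$ in the size $|\mathcal{KB}|$. We unfold a model, bound the treewidth of the result, and then recognise such models with an automaton.

A *frame* is like an interpretation with a countable domain, except that it has no local objectification and $\imath$ is defined only on a set of *live* tuples. Live tuples have non-singleton signatures in $\mathscr T$, and relation names denote sets of live tuples. We also require the following.

- **(F1)** If $t$ is live, so is $t[\rho]$ for each non-singleton $\rho\in\mathscr T$ contained in its signature.
- **(F2)** If $t$ is live, so is $\langle V:\imath(t),W:t[U]\rangle$ for each attribute $U$ of $t$ and each pair $\{V,W\}\in\mathscr T$, in either order.
- **(F3)** A reserved individual $o^*$ denotes an element outside the range of $\imath$.

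Every relation expression then denotes a set of live tuples.

Obtain $\mathcal{KB}'$ by replacing each $\odot RN$ with a fresh concept name $L$. For a fresh binary relation $B$, add
$$\exists[1]B\equiv\circledcirc RN,\qquad\exists[2]B\equiv L,\qquad\exists^{\ge2}[1]B\sqcup\exists^{\ge2}[2]B\sqsubseteq\bot,$$
and assert that a fresh individual lies outside $L$.

**Lemma 7.** *If $\mathcal{KB}$ is satisfiable, then $\mathcal{KB}'$ holds in a frame in which all tuples with non-singleton signatures in $\mathscr T$ are live. If $\mathcal{KB}'$ holds in some frame, then $\mathcal{KB}$ is satisfiable.*

*Proof.* The semantics is first-order, so a satisfiable KB has a countable model. Restrict $\imath$ to the stated tuples, and let $B$ relate $\imath(t)$ to $\ell_{RN}(t)$ for $t\in RN^{\mathcal I}$. The identifiers of a one-attribute tuple interpret the new individuals.

Conversely, take countably infinitely many disjoint copies of a frame, with the individuals in the first copy. The extension of each expression is the union of its extensions in the copies. Extend $\imath$ by mapping the non-live tuples injectively to copies of $o^*$. Define $\ell_{RN}$ through $B$ on $RN$, and injectively into the infinite complement of $L$ elsewhere. If $\odot RN$ does not occur, put $\ell_{RN}=\imath$. ∎

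Consider a frame satisfying $\mathcal{KB}'$. If $z=\imath(t)$, let $\mathrm{comp}(z)$ be the set of values of $t$. For all other elements, $\mathrm{comp}$ is empty.

Suppose that the signature of $t$ properly contains a non-singleton member of $\mathscr T$. By linearity there is a largest such member $\rho$, and we call $s(z)=\imath(t[\rho])$ the *stem* of $z$. Note that $\mathrm{comp}(s(z))\subseteq\mathrm{comp}(z)$.

Let $O$ consist of the named elements and the identifiers of the tuples asserted in the ABox. Put $m=\max(2,|O|)$. The multigraph $\Gamma$ of the frame has two kinds of edges:

- a *stem edge* between each $z$ that has a stem and $s(z)$;
- one *plain edge* $xy$ between distinct $x,y$ that are the values of a live binary tuple, or that both lie in $O$.

By (F2), each element of $\mathrm{comp}(z)$ equals $z$ or is joined to it by a plain edge. In a walk, $xx$ denotes the empty step. The following closed walks are called *cells*.

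- For $a\in\mathrm{comp}(s(z))$, the *stem cell* $(z,a)$ consists of the stem edge from $z$ to $s(z)$, then $s(z)a$, then $az$.
- If $z$ identifies a binary tuple with entries $a,b$, its *pair cell* is $za,ab,bz$.

Call a map from the edges to $\mathbb Z/2$ *closed* if it sums to zero along every cell and along every cycle of plain edges within $O$. The frame is *unfolded* if every closed map sums to zero along every closed walk.

**Lemma 8.** *If $\mathcal{KB}$ is satisfiable, then $\mathcal{KB}'$ holds in an unfolded frame.*

*Proof.* Start with the first frame of Lemma 7, in which any two elements are joined by a plain edge. Attach a disc to $\Gamma$ along each cell. In the fundamental group of this complex, take the subgroup generated by the closed walks of plain edges within $O$.

Every subgroup of the fundamental group of a connected CW complex is the injective image of the fundamental group of a connected covering [10, Section 1.3]. Take this covering. The clique on $O$ lifts to a copy $\tilde O$, whose closed walks generate the fundamental group of the covering.

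We make the vertices of the covering into a frame. For $\tilde x$ above $x$, let $\tilde x\cdot y$ be the end of the lift of $xy$ starting at $\tilde x$. A vertex $\tilde z$ above $z=\imath(t)$ identifies the tuple $U\mapsto\tilde z\cdot t[U]$, which we call a *lift* of $t$. The live tuples are the lifts. Concept and relation names are pulled back, and individuals are interpreted in $\tilde O$. Unique lifting of edges gives:

$(*)$ For each $\tilde x$ above $t[U]$, exactly one vertex above $\imath(t)$ identifies a tuple with $U$-value $\tilde x$, namely $\tilde x\cdot\imath(t)$.

In particular, different vertices identify different tuples.

Stem cells lift to closed walks. So the lifted stem edge at $\tilde z$ ends at the identifier of the corresponding projection of its tuple. By linearity, iterating this reaches every projection required by (F1).

Pair cells also lift to closed walks. So the lifts of $\langle V:x,W:y\rangle$ are exactly the tuples $\langle V:\tilde x,W:\tilde x\cdot y\rangle$, which gives (F2). Condition (F3) is inherited.

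By induction on expressions, a vertex or lift belongs to an expression iff its image does. Names, Boolean operators, selections and $\circledcirc$ are immediate. The other cases are as follows.

- For $\exists^{\ge q}[U]R$, property $(*)$ gives a bijection between the live tuples with $U$-value $\tilde x$ and those with $U$-value $x$.
- For a projection on $\rho$, let $\tilde r$ lift $r$ and fix $U\in\rho$. Each live extension of $r$ has exactly one lift with $U$-value $\tilde r[U]$. The projection of this lift is a lift of $r$, so it equals $\tilde r$ by $(*)$. Hence the extensions of $r$ and of $\tilde r$ correspond bijectively.
- The lift $\langle V:\tilde x,W:\tilde x\cdot y\rangle$ lies in $\lambda^{V,W}_UR$ iff $x$ identifies an $R$-tuple with $U$-value $y$.

So the TBox holds. The ABox holds because $O$ contains the identifier and all values of each asserted tuple.

Finally, the edges and cells of the new frame are the lifted ones, and its set $O$ is $\tilde O$. A closed map induces a homomorphism from the fundamental group of the covering to $\mathbb Z/2$ that vanishes on the generators. Thus the frame is unfolded. ∎

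Fix an unfolded frame. The stem edges form rooted trees of height less than $n$, in which $s(z)$ is the parent of $z$. We call these trees *families*. Let $H$ be the simple graph obtained from $\Gamma$ by contracting every family.

The next proof compares the number of triangles with the number of vertices, in the spirit of Hrushovski's predimension [11] and of the study of sparse complexes in [3].

**Lemma 9.** *Every finite subgraph of $H$ has treewidth at most $2m+2$.*

*Proof.* If the pair cell of $z$ meets three families, call its image a *face*, owned by the family of $z$. Such a $z$ has no stem, so it is the root of its family. Hence **each vertex of $H$ owns at most one face**. Every other cell maps to a point or to an edge traversed twice.

Take the least equivalence relation on the edges of $H$ that joins the three edges of each face, and that joins all edges between families meeting $O$.

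*Every cycle lies within one class.* Otherwise, at some vertex $X$ of the cycle, one of its two edges belongs to a class $K$ and the other does not. Let $f$ be 1 exactly on the edges of $K$ incident with $X$. Pull $f$ back to $\Gamma$, with value 0 inside families.

The image of a cell, or of a cycle within $O$, is a closed walk inside one class. It uses edges at $X$ an even number of times, so the pullback is closed. Since families are connected, our cycle lifts to a closed walk in $\Gamma$ with sum 1. This contradicts unfoldedness.

The treewidth of a finite graph is the maximum over its blocks. It therefore suffices to consider finitely many edges of one class.

These edges lie in a graph built as follows. Start with a clique $S$, which is either one edge or the clique on the families meeting $O$. Then add distinct faces one at a time, each sharing an edge with the current graph.

Each step adds at most one vertex. Suppose that there are $j$ steps, of which $b$ add no vertex. The $j$ owners are distinct vertices of the final graph, so $j\le|S|+j-b$. Hence $b\le m$.

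Let $Y$ contain $S$ and, for each of these $b$ steps, the vertex opposite the shared edge. Then $|Y|\le2m$. Start a tree decomposition with the bag $Y$. When a step adds a vertex $u$ on an edge $xy$, attach the bag $Y\cup\{x,y,u\}$ to a bag containing $x$ and $y$. The other steps need no new bag. ∎

Families can be infinite, so Lemma 9 does not yet bound the treewidth of $\Gamma$. We show that almost every branch of a family can be cut off by a few vertices. The cuts are tracks in the sense of Dunwoody [6].

For each element $a$, define a partial map $\mathrm{next}_a$ on the elements $y\ne a$:
$$\mathrm{next}_a(y)=\begin{cases}s(y)&\text{if }y\text{ has a stem and }a\in\mathrm{comp}(s(y)),\\ b&\text{if }y\text{ identifies a binary tuple with entries }a,b\text{ in some order.}\end{cases}$$
Let $N_a=\mathrm{comp}(a)\cup\{s(a)\}\cup O$, omitting $s(a)$ if it is undefined. An element $z$ with stem $w$ is *tied* if, for some $a\in\mathrm{comp}(w)$, one of the following holds:

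- $z=a$;
- $z$ is periodic under $\mathrm{next}_a$;
- $z=\mathrm{next}_a^i(y)$ for some $y\in N_a$ and $i\ge0$.

Otherwise $z$ is *loose*.

**Lemma 10.** *Every element has at most $D=n(n+m+3)$ tied children. For every loose $z$ with stem $w$ there is a set $A_z$ such that:*

1. *$A_z$ meets the family of $z$ exactly in the subtree rooted at $z$;*
2. *every edge with exactly one end in $A_z$ has an end in $\{w\}\cup\mathrm{comp}(w)$.*

*Proof.* Fix $w$ and $a\in\mathrm{comp}(w)$. Every child $z\ne a$ of $w$ satisfies $\mathrm{next}_a(z)=w$. At most one such child is periodic. Each of the at most $n+m+1$ orbits starting in $N_a$ contains at most one that is not periodic. Counting also $z=a$ and summing over $a$ gives the bound.

Now let $z$ be loose. For $a\in\mathrm{comp}(w)$, let $\chi_a$ be the indicator function, with values in $\mathbb Z/2$, of the set
$$\{y:\mathrm{next}_a^i(y)=z\text{ for some }i\ge0\}.$$
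Since $z$ is loose, $\chi_a$ vanishes at $a$, at $w$, and on $N_a$. Whenever $\mathrm{next}_a(y)$ is defined, we therefore have
$$\chi_a(y)+\chi_a(\mathrm{next}_a(y))=1\iff y=z.\qquad(5)$$
Let $f_a$ give each plain edge $ay$ the value $\chi_a(y)$, and all other edges the value 0. We compute its sum on each cell.

*A stem cell $(y,b)$ with $b\ne a$.* A plain step touches $a$ only if $a\in\{y,s(y)\}$. Then $b\in\mathrm{comp}(a)$, so the step contributes $\chi_a(b)=0$.

*A stem cell $(y,a)$.* The sum is $\chi_a(y)+\chi_a(s(y))$. If $y=a$, both terms vanish. Otherwise (5) shows that the sum is 1 exactly when $y=z$.

*The pair cell of $y$, with entries $b,c$.* The sum is 0 unless $y,b,c$ are distinct and include $a$. If $a=y$, the sum is $\chi_a(b)+\chi_a(c)=0$. If $a=b$, it is $\chi_a(y)+\chi_a(c)$. This vanishes by (5), since $y$ has no stem and so differs from $z$. The case $a=c$ is symmetric.

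Thus $f_a$ sums to 1 on the cell $(z,a)$ and to 0 on all other cells. The stem edge of $z$ occurs exactly in the cells $(z,a)$ with $a\in\mathrm{comp}(w)$. Let $f$ be the indicator of that edge plus $\sum_af_a$. Then $f$ sums to zero on all cells. It also vanishes on the plain edges within $O$, so it is closed.

As the frame is unfolded, $f$ sums to zero on every closed walk. Hence there is a set $A_z\ni z$ such that the edges with $f=1$ are exactly those with one end in $A_z$. Each of these edges has an end in $\{w\}\cup\mathrm{comp}(w)$, and the only stem edge among them joins $z$ to $w$. ∎

We use three standard facts about treewidth.

- **(W1)** A finite vertex-weighted graph of treewidth at most $k$ has $k+1$ or fewer vertices whose removal leaves no component with more than half of the weight [7, Chapter 11].
- **(W2)** Suppose that, for each vertex set $W$ of a finite graph, removing some $k$ or fewer vertices leaves no component with more than half of $W$. Then the treewidth is at most $4k$ [7, Chapter 11].
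- **(W3)** A graph has treewidth at most $k$ if all its finite subgraphs do (Thomas; see [13]).

**Lemma 11.** *The treewidth of $\Gamma$ is at most $4(2m+3)(n+2)D^n$.*

*Proof.* Fix a finite subgraph $\Gamma'$ and a set $W$ of its vertices. Call a set *heavy* if it contains more than half of $W$.

For a family $X$, let $z_0$ be a deepest loose member with $A_{z_0}$ heavy. If there is none, let $z_0$ be the root. Let $C_X$ consist of $z_0$ and the descendants reached from it by passing only to tied children. Let $Z_X$ consist of $C_X$, the sets $\mathrm{comp}(y)$ for $y\in C_X$, and $s(z_0)$ if it exists. Then $|Z_X|\le(n+2)D^n$.

We claim that no heavy component of $\Gamma-Z_X$ meets $X$. Let $x\in X\setminus Z_X$.

- If $x$ is a descendant of $z_0$, it lies in the subtree of a loose $z$ with $s(z)\in C_X$. By Lemma 10, its component is contained in $A_z$. This set is not heavy, by the choice of $z_0$.
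- Otherwise $z_0$ is not the root, so $A_{z_0}$ is heavy. By Lemma 10, the component of $x$ avoids $A_{z_0}$.

This proves the claim. By Lemma 9 and (W1), there are at most $2m+3$ families whose removal from $\Gamma'$ leaves no heavy component. Remove instead the sets $Z_X$ for these families. By the claim, a heavy component would avoid all these families, which is impossible. Now apply (W2) and (W3). ∎

**Theorem 12.** *Satisfiability of a $\mathcal{DLR}^\lambda$ KB over a linear multitree of arity $n$ is decidable in time $2^{|\mathcal{KB}|^{O(n^2)}}$.*

*Proof.* Describe a frame by the following facts:

- $I_\tau(z,t)$, if $t$ is live with signature $\tau$ and $z=\imath(t)$;
- $I_R(z,t)$, if in addition $t$ belongs to the subexpression $R$ of $\mathcal{KB}'$;
- unary facts for the subconcepts and individuals of $\mathcal{KB}'$.

Suppose that $\mathcal{KB}$ is satisfiable. Take an unfolded frame and the decomposition given by Lemma 11. Add $O$ to every bag, and then add $\mathrm{comp}(z)$ to every bag containing $z$, in one simultaneous step. The result is a tree decomposition, since $z$ equals or is adjacent to each element of $\mathrm{comp}(z)$. Its bags have size at most $K=|\mathcal{KB}|^{O(n)}$, and every fact lies within a bag.

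By duplicating bags, we may index them by the infinite binary tree. Use $2K$ element names, with equal names in adjacent bags denoting the same element. Store each fact at one node.

A *pattern* is a fact in which some arguments, possibly none, are wildcards. Its *count* is the number of stored facts that match it. A labelled tree describes a frame satisfying $\mathcal{KB}'$ iff the following conditions hold:

1. No fact is stored twice, and each individual labels exactly one element.
2. Each element identifies at most one tuple, and each tuple has at most one identifier.
3. Conditions (F1)–(F3) hold, and each $I_R$-fact has a corresponding $I_{\tau(R)}$-fact.
4. The facts for each expression agree with the semantics of its outermost constructor.
5. The inclusions and assertions hold.

Each condition can be checked bag by bag from the counts of patterns over that bag. For example, $\langle V:x,W:y\rangle$ belongs to $\lambda^{V,W}_UR$ iff some $I_R$-fact has identifier $x$ and $U$-value $y$. Counts can be truncated at $q+1$, where $q\ge1$ bounds the numbers in $\mathcal{KB}'$. A bag has at most $M=|\mathcal{KB}|^{O(n^2)}$ patterns.

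A nondeterministic Büchi tree automaton guesses the truncated count $c$ of each pattern. It keeps this value on the subtree of bags containing the elements of the pattern. To verify it, the automaton selects $c$ matching facts and, if $c\le q$, forbids any unselected match. It passes to each child the number of selections still due there, which must be zero if the pattern disappears.

Acceptance requires that no such number stays positive forever along a branch. By König's lemma, all promised selections are then made. The breakpoint construction [12] expresses this as a Büchi condition, at the cost of a factor $2^{O(M)}$.

The automaton has size $2^{\mathrm{poly}(M,\log q)}$. It accepts some tree if $\mathcal{KB}$ is satisfiable, and by Lemma 7 only then. Emptiness of Büchi tree automata is decidable in polynomial time [14]. ∎

The logic $\mathcal{ALC}$ with general TBoxes is ExpTime-hard and needs only the pair $\{1,2\}$. Together with Theorems 4, 6 and 12, this completes the classification.

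**Corollary 13.** *Let $\mathscr T$ be a multitree containing a pair. Satisfiability of $\mathcal{DLR}^\lambda$ KBs over $\mathscr T$ is ExpTime-complete if $\mathscr T$ is linear, and undecidable otherwise. For linear multitrees given in the input, it is 2ExpTime-complete, and ExpTime-complete under any fixed bound $n\ge2$ on the arity.*

## 6 Conclusions

The ExpTime bound for $\mathcal{DLR}^\pm$ depends on the absence of links. Once links are available, the multitree condition must be strengthened to linearity, and no weaker condition on multitrees preserves decidability. Linear signatures keep the original complexity at bounded arity and cost exactly one more exponential in general.

Two questions remain open. The first is whether satisfiability with finite relations is decidable over linear multitrees, since our unfolding produces infinite relations. The second is the exact complexity when chains have bounded length but the arity is unbounded.
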